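\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,total={6in,8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem*{problem}{Problem Statement}
\newcommand{\real}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\td}{\tau^{\downarrow}}
\DeclareMathOperator{\vertices}{vert}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sat}{sat}

\begin{document}
\title{Exact Isochronous Manifolds of Perturbed Nonlinear Systems under a Sharp Edge Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The region-based self-triggered control of Delimpaltadakis and Mazo rests on an upper bound on the triggering function, which is valid in a cone and has no guarantee of accuracy. We construct a bound from trajectories with constant disturbances, which is valid at every state. We prove that it is \emph{exact} when the dynamics are Lipschitz and affine in a polytopic disturbance, the triggering function is strongly convex in the measurement error, and the edges of the polytope satisfy an explicit inequality. The isochronous manifolds are then determined by one trajectory per vertex, in any state dimension. For additive disturbances and Lebesgue sampling with threshold $\epsilon$, the inequality is $3L\epsilon\le s$, where $L$ is the Lipschitz constant and $s$ is the shortest edge length. The constant $3$ is optimal. With any smaller constant, constant disturbances need not be the worst ones, and approximating the inter-sampling time to inverse-polynomial accuracy is NP-hard, even for a scalar disturbance. For additive disturbances in an arbitrary compact set, under the same Lipschitz and convexity assumptions, the error of the bound is of second order in time.
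\end{abstract}

\section{Introduction}
Control loops that share a network or a processor should sample only when they have to. In Event-Triggered Control (ETC), a sample is taken when a continuously monitored \emph{triggering function} reaches zero. Self-Triggered Control (STC) does without the monitoring and predicts this instant from the last measurement. If there are disturbances, the prediction must be safe for all of their realizations. The best possible prediction is therefore the worst-case ETC inter-sampling time $\tau(x)$ of the measured state $x$.

The level sets of $\tau$, called \emph{isochronous manifolds}, were introduced for unperturbed systems in \cite{isochrony}, following the scaling law of \cite{tosample}. In \cite{partitions}, inner-approximations of them partition the state space into regions with a common sampling time. Delimpaltadakis and Mazo \cite{source} carried this scheme over to perturbed and uncertain systems. Their main theorem bounds the triggering function by the solution of a scalar affine differential equation. The bound is valid only in a cone, and its distance from the true worst case is not estimated. Higher-order comparison, used in \cite{partitions}, is unavailable there because the disturbance need not be differentiable.

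Other robust samplers \cite{liujiang,tiberi,dibenedetto} also use conservative estimates, while the dynamic STC of \cite{hertneck} enforces a Lyapunov condition instead of emulating a given triggering function. One can bound $\tau$ numerically, by reachability tools \cite{etcetera} or by relaxations of minimum-time problems \cite{lasserre,oustry}. Exact descriptions need more structure. For monotone systems, constant extreme inputs give exact bounds in the underlying order \cite{angeli}. For analytic systems, Lie-bracket conditions bound the number of switchings of time-optimal inputs \cite{sussmann}. The closest result known to us is that of Lew, Bonalli and Pavone \cite{lew}. They describe the convex hull of a reachable set exactly, by extremals indexed by the sphere of $\real^n$. They assume smooth dynamics, an invertible disturbance matrix and a smooth, positively curved disturbance set, and treat other cases by approximation.

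Here we show that finitely many trajectories can determine $\tau(x)$ exactly, without monotonicity or differentiability of the dynamics. A switching disturbance averages velocities, and averaging is a loss when the set to be left is strongly convex. The dependence of the dynamics on the state may compensate for this loss. For additive disturbances we find the precise threshold below which it cannot. In particular, we:
\begin{itemize}
\item construct a bound that has the four properties required in \cite{source} at every state, under weaker assumptions;
\item prove that it is exact for Lipschitz dynamics that are affine in a polytopic disturbance, and strongly convex triggering functions, under an edge condition;
\item prove a second-order error estimate that needs neither a polytope nor the edge condition when the disturbance is additive;
\item and show that the constant in the edge condition is optimal. For Lebesgue sampling and a scalar additive disturbance, it separates polynomial-time approximation of $\tau$ from NP-hardness.
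\end{itemize}
Removing the cone is, on its own, elementary. The main results are the exactness and its threshold.

\section{Notation and Preliminaries}
\subsection{Notation}
The Euclidean norm and inner product are $|y|$ and $p\cdot y$, and $a_+=\max\{a,0\}$. The vertex set of a polytope $P$ is $\vertices P$. A $C^1$ function $\varphi:\real^n\to\real$ is \emph{$m$-strongly convex}, with $m>0$, if
\begin{equation}\label{sc}
\varphi(y+z)\ge\varphi(y)+\nabla\varphi(y)\cdot z+\tfrac m2|z|^2\qquad\forall y,z\in\real^n.
\end{equation}
Signals are measurable and solutions are absolutely continuous. An interval $[0,\infty]$ is read as $[0,\infty)$.

\subsection{Perturbed Event-Triggered Control Systems}
After the state $x\in\real^n$ is sampled, the plant obeys $\dot\zeta=f(\zeta,\upsilon(x),d)$, where $\upsilon$ is the feedback law and $d(t)\in\Delta$ is unknown. The measurement error is $\varepsilon_\zeta=x-\zeta$, and the triggering function is $\phi(\zeta,\varepsilon_\zeta)$. We work with the displacement $y=\zeta-x$ and write
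\[
f_x(y,d)=f(x+y,\upsilon(x),d),\qquad \phi_x(y)=\phi(x+y,-y).
\]
Let $\mathcal X_t(x)$ be the reachable set at time $t$ of the differential inclusion
\begin{equation}\label{di}
\dot y\in f_x(y,\Delta),\qquad y(0)=0.
\end{equation}
As in \cite{source}, the worst-case value of the triggering function and the inter-sampling time are
\[
\Psi(x,t)=\sup\phi_x(\mathcal X_t(x)),\qquad \tau(x)=\inf\{t>0:\Psi(x,t)\ge0\}.
\]

\subsection{Homogenization and Isochronous Manifolds}
The homogenization of \cite{isochrony,source} adds a constant state $w>0$ and gives the dynamics and the triggering function degrees $\alpha>0$ and $\theta>0$. Its solutions are the original ones, multiplied by $w$ and run $w^\alpha$ times faster. For the homogenized system, therefore,
\begin{equation}\label{hom}
\Psi((x,w),t)=w^{\theta+1}\Psi(x/w,w^\alpha t),\qquad \tau((x,w))=w^{-\alpha}\tau(x/w).
\end{equation}
The isochronous manifold of time $\tau_\star>0$ is $M_{\tau_\star}=\{(x,w):w>0,\ \tau((x,w))=\tau_\star\}$.

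\section{Problem Statement}
\begin{assumption}\label{ass}
The set $\Delta\subset\real^{m_d}$ is compact and non-empty. The maps $(x,y,d)\mapsto f_x(y,d)$ and $\phi$ are continuous, and $\phi(x,0)<0$ for all $x$.
\end{assumption}
Region-based STC needs a function $\mu$ such that
\begin{subequations}\label{req}
\begin{align}
&\mu((x,w),0)<0,\label{ra}\\
&\mu((x,w),t)\ge\Psi((x,w),t)\quad\forall t\in[0,\tau((x,w))],\label{rb}\\
&\mu(\lambda(x,w),t)=\lambda^{\theta+1}\mu((x,w),\lambda^\alpha t)\quad\forall\lambda,t>0,\label{rc}\\
&\mu((x,w),\cdot)\text{ has exactly one positive zero.}\label{rd}
\end{align}
\end{subequations}
The sets $\underline M_{\tau_\star}=\{(x,w):w>0,\ \mu((x,w),\tau_\star)=0\}$ then serve as inner-approximations of $M_{\tau_\star}$.

\begin{problem}
Under Assumption \ref{ass}, construct $\mu$ satisfying \eqref{req} on the whole half-space $w>0$. Give verifiable conditions under which finitely many trajectories determine its value at a given state and $\underline M_{\tau_\star}=M_{\tau_\star}$.
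\end{problem}

\begin{remark}\label{mixed}
The robust triggering functions considered in \cite{source} are $\phi=|\varepsilon_\zeta|^2-\sigma|\zeta|^2-\epsilon^2$ with $\epsilon>0$ (mixed triggering), and its case $\sigma=0$ (Lebesgue sampling). For $0\le\sigma<1$,
\[
\phi_x(y)=(1-\sigma)\Big(\big|y-\tfrac{\sigma}{1-\sigma}x\big|^2-\rho(x)^2\Big),\qquad
\rho(x)=\frac{\sqrt{(1-\sigma)\epsilon^2+\sigma|x|^2}}{1-\sigma}.
\]
Thus $\phi_x$ is strongly convex, although $\phi$ need not be convex.
\end{remark}

\section{Overview of \cite{source}}
In addition to Assumption \ref{ass}, the main theorem of \cite{source} assumes that $\Delta$ is convex, that $\phi$ is $C^1$, and that a certain union of sublevel sets of the triggering function is compact. It gives a function that satisfies \eqref{ra}, \eqref{rc} and \eqref{rd} for $w>0$, and satisfies \eqref{rb} in the cone
\[
\mathcal C=\{(x,w):w>0,\ |(x,w)|\le rw/\underline w\},
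\]
where $r>\underline w>0$ are design parameters. At a point $(x,1)\in\mathcal C$, once the scaling is undone, this function solves $\dot\psi=A\psi+B$ with $\psi(0)=\phi_x(0)$. The numbers $A$ and $B$ depend on $x$ and satisfy
\begin{equation}\label{affine}
\nabla\phi_x(y)\cdot f_x(y,d)\le A\phi_x(y)+B\qquad\text{whenever }\phi_x(y)\le0,\ d\in\Delta.
\end{equation}
Section \ref{example} shows that such a bound can lose a fixed fraction of $\tau(x)$, however $A$ and $B$ are chosen.

\section{Comparison with Constant Disturbances}
In this section we replace the scalar comparison equation by a family of unperturbed systems.

\subsection{Comparison Models}
\begin{definition}[Comparison Model]
A comparison model at $x$ is a triple $(\varphi,h,P)$ such that:
\begin{enumerate}
\item $\varphi$ is $m$-strongly convex and $\varphi(0)<0$; we put $\Omega=\{y:\varphi(y)\le0\}$;
\item $P$ is a compact subset of a Euclidean space, and $h:\Omega\times P\to\real^n$ is continuous and $L$-Lipschitz in its first argument, with $L>0$;
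\item $\phi_x(y)\le\varphi(y)$ and $f_x(y,\Delta)\subseteq h(y,P)$ for all $y\in\Omega$.
\end{enumerate}
The model is \emph{faithful} if it is $(\phi_x,f_x,\Delta)$ itself.
\end{definition}
The set $\Omega$ is compact and convex. Define
\[
\rho=\frac1m\max_\Omega|\nabla\varphi|,\qquad V=\max_{\Omega\times P}|h|.
\]
For the functions of Remark \ref{mixed}, with $m=2(1-\sigma)$, we have $\rho=\rho(x)$. In general, $m|y-y'|\le|\nabla\varphi(y)-\nabla\varphi(y')|$ shows that $\Omega$ has diameter at most $2\rho$.

We extend $h$ to $\real^n\times P$ by composing it with the nearest-point projection onto $\Omega$, which preserves $L$ and $V$. For a $P$-valued signal $d$, let $y_d$ solve $\dot y=h(y,d(t))$, $y(0)=0$. For the constant signal $v\in P$ we write $y_v$. Put
\[
\bar\psi(t)=\sup_{d(\cdot)}\varphi(y_d(t)),\qquad t_e=\inf\{t>0:\bar\psi(t)\ge0\}.
\]
Since $h$ is bounded, $\bar\psi$ is continuous. Every $y_d$ stays in $\Omega$ on $[0,t_e]$.

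We use either of the following conditions.
\begin{itemize}
\item[(E)] \emph{Edge condition.} $P$ is a polytope with at least two vertices, and $h(y,\cdot)$ is affine. For each edge $[v,v']$ of $P$, the field $g=h(\cdot,v)-h(\cdot,v')$ is $\Lambda$-Lipschitz on $\Omega$, has $s=\min_\Omega|g|>0$, and satisfies
\begin{equation}\label{edge}
3\rho\,(L+3\Lambda V/s)\le s.
\end{equation}
\item[(Q)] There is $\chi\ge0$ with $4m\rho^2\chi^2<-\varphi(0)$ such that, for all $y\in\Omega$ and $v,v'\in P$,
\[
|h(y,v)-h(y,v')-h(0,v)+h(0,v')|\le\chi\,|h(0,v)-h(0,v')|.
\]
\end{itemize}
If the disturbance is additive, that is $h(y,v)=h_0(y)+Gv$, then \eqref{edge} becomes $3L\rho\le s$, and (Q) always holds with $\chi=0$.

\subsection{Bounding Lemmas}
The constant in \eqref{edge} comes from the next lemma. It is applied to the rescaled difference of two trajectories driven by adjacent vertices.

\begin{lemma}\label{angle}
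Let $e$ be a unit vector and $T>0$. Let $z:[0,T]\to\real^n$ be absolutely continuous, with $z(0)=0$, $|z|\le2$, and $|\dot z-3e|\le|z|$ almost everywhere. Then $T\le\ln3$, and every unit vector $p$ with $|z(T)-p|\le1$ satisfies $p\cdot e>\sin T$.
\end{lemma}

\begin{lemma}[Vertex Principle]\label{vertex}
If a comparison model satisfies {\rm(E)}, then $Lt_e\le\ln3$ and
\[
\bar\psi(t)=\max_{v\in\vertices P}\varphi(y_v(t))\qquad\forall t\in[0,t_e].
\]
\end{lemma}

\begin{lemma}\label{second}
If a comparison model satisfies {\rm(Q)}, and $\beta(t):=(1+\chi)\exp(Lt)-1$, then
\[
\bar\psi(t)\le\max_{v\in P}\varphi(y_v(t))+4m\rho^2\beta(t)^2\qquad\forall t\in[0,t_e].
\]
\end{lemma}
\begin{proof}[Proofs]
See Appendix.
\end{proof}

The idea behind Lemma \ref{vertex} is to look at the last switch of a worst-case signal. Its last value performs at least as well as every adjacent vertex. By Lemma \ref{angle}, it is then so much better than the other vertices that switching to it slightly earlier would increase $\varphi$. Hence there is no last switch.

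\section{Region-Based STC with Exact Isochronous Manifolds}
\subsection{Construction of the Bound}
For a comparison model at $x$ that satisfies (E) or (Q), define
\begin{equation}\label{psi}
\psi_x(t)=\begin{cases}
\max_{v\in\vertices P}\varphi(y_v(t))&\text{if (E) holds},\\[2pt]
\max_{v\in P}\varphi(y_v(t))+4m\rho^2\beta(t)^2&\text{otherwise}.
\end{cases}
\end{equation}
Let $\td(x)$ be the first zero of $\psi_x$, and set
\begin{equation}\label{mu}
\mu(x,t)=\begin{cases}\psi_x(t),&t\le\td(x),\\ t-\td(x),&t>\td(x),\end{cases}
\qquad \mu((x,w),t)=w^{\theta+1}\mu(x/w,w^\alpha t).
\end{equation}

\begin{theorem}\label{main}
Let Assumption \ref{ass} hold. At every $x\in\real^n$ there is a comparison model satisfying {\rm(E)}. Choose at every $x$ any comparison model satisfying {\rm(E)} or {\rm(Q)}. Then $\td(x)$ is finite, $0<\td(x)\le\tau(x)$, and the following hold.
\begin{enumerate}
\item The function \eqref{mu} satisfies all of \eqref{req} at every $(x,w)$ with $w>0$.
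\item If the model at $x$ is faithful and satisfies {\rm(E)}, then $\mu(x,t)=\Psi(x,t)$ on $[0,\tau(x)]$ and
\begin{equation}\label{exact}
\td(x)=\tau(x)=\min_{v\in\vertices\Delta}\ \inf\{t>0:\phi_x(y_v(t))\ge0\}.
\end{equation}
If this is the case at every $x$, then $\underline M_{\tau_\star}=M_{\tau_\star}$ for all $\tau_\star>0$.
\item If the model at $x$ is faithful and satisfies {\rm(Q)}, then
\[
0\le\mu(x,t)-\Psi(x,t)\le4m\rho^2\beta(t)^2\qquad\forall t\in[0,\td(x)].
\]
If, moreover, Lebesgue sampling is used (with $m=2$) and $\tau(x)<\infty$, then $\td(x)\ge\big(1-28\beta(\tau(x))^2\big)\tau(x)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

Given times $\tau_1<\dots<\tau_q$, the regions of the STC scheme are
\[
\mathcal R_i=\{x:\mu(x,\tau_i)\le0<\mu(x,\tau_{i+1})\}\quad(i<q),\qquad \mathcal R_q=\{x:\mu(x,\tau_q)\le0\}.
\]
A state covered by item 2 receives the largest $\tau_i$ with $\tau_i\le\tau(x)$, and is left out only if there is none. No scheme that emulates $\phi$ from the measured state with these times can do better at that state.

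\begin{remark}
A model that is not faithful may be conservative. In $\mathcal C$, however, the minimum of \eqref{mu} and the bound of \cite{source} again satisfies \eqref{req}, and its zero is the later of the two zeros. Nothing guaranteed by \cite{source} is therefore lost.
\end{remark}

\begin{corollary}\label{cor}
Let $f$ be locally Lipschitz and affine in $d$, let $\upsilon$ be continuous, and let $\Delta$ be a polytope with at least two vertices. Consider mixed triggering with $0\le\sigma<1$.
\begin{enumerate}
\item Let $f=f_0(\zeta,u)+Gd$, with $f_0$ $L$-Lipschitz in $\zeta$, and let $s$ be the least value of $|G(v-v')|$ over the edges of $\Delta$. Then \eqref{exact} holds, for the faithful model, wherever $3L\rho(x)\le s$. For Lebesgue sampling with $3L\epsilon\le s$, it holds on all of $\real^n$, whatever the feedback law.
\item Let $K$ be a compact set on which $f_x(0,v)\ne f_x(0,v')$ for every edge $[v,v']$. Then \eqref{exact} holds on $K$, for the faithful model, for all sufficiently small $\sigma$ and $\epsilon$.
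\end{enumerate}
\end{corollary}
\begin{proof}
In the first case $\Lambda=0$. In the second, $\rho(x)\to0$ uniformly on $K$ as $\sigma,\epsilon\to0$, while $L,\Lambda,V$ and $1/s$ stay bounded. Thus (E) holds in both cases.
\end{proof}

Condition (E) is a real restriction. It fails if an edge field vanishes in $\Omega$, as happens near the origin in the numerical example of \cite{source}. It also fails for weak additive disturbances. For additive boxes and Lebesgue sampling, though, exactness can be lost only where the nominal velocity of a weakly disturbed coordinate is small.

\begin{proposition}\label{box}
Let Assumption \ref{ass} hold, with Lebesgue sampling, $f=f_0(\zeta,u)+d$ and $\Delta=\prod_i[-\bar d_i,\bar d_i]$. Let $f_0(\cdot,\upsilon(x))$ be $L$-Lipschitz on the closed ball of radius $\epsilon$ around $x$, with $L>0$. Suppose that
\[
|f_{0,i}(x,\upsilon(x))|\ge2L\epsilon+\bar d_i\qquad\text{for every $i$ with }0<2\bar d_i<3L\epsilon.
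\]
Then $\Psi(x,t)=\max_{v\in\vertices\Delta}\phi_x(y_v(t))$ on $[0,\tau(x)]$.
\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Evaluating the Bound}
The vertex systems are unperturbed, so higher-order methods can be applied to them when they are smooth. Even for Lipschitz data, a number of Euler steps that does not depend on $n$ gives a safe time with prescribed accuracy.

\begin{proposition}\label{euler}
Consider Lebesgue sampling and a faithful model at $x$ satisfying {\rm(E)}. Let $K>56$ and $V_0=\max_{v\in\vertices\Delta}|f_x(0,v)|$, and take $H\in[\frac{\epsilon}{2KV_0},\frac{\epsilon}{KV_0}]$. For each vertex $v$, iterate
\[
\hat y_v^{\,0}=0,\qquad \hat y_v^{\,j+1}=\hat y_v^{\,j}+Hf_x(\hat y_v^{\,j},v),
\]
with a rounding error of at most $\epsilon/(18K^2)$ per step. Stop at the first $j$ with $\max_v|\hat y_v^{\,j}|\ge(1-5/K)\epsilon$. Then $j\le6K$ and $(1-56/K)\tau(x)\le jH\le\tau(x)$.
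\end{proposition}
\begin{proof}
See Appendix.
\end{proof}

\subsection{Sharpness of the Edge Condition}
For $\nu>0$, let $\mathcal S_\nu$ be the class of systems
\[
\dot\zeta=f_0(\zeta)+\upsilon(x)+gd,\qquad d\in[0,1],\qquad \upsilon(0)=0,\qquad g\in\real^n\setminus\{0\},
\]
with Lebesgue sampling, for which $f_0$ has a Lipschitz constant $L>0$ with $L\epsilon\le\nu|g|$. The dimension $n$ is arbitrary. The data $g$ and $\epsilon^2$ are rational, and $f_0$ is given by formulas built from rational affine operations, maxima and minima. Condition (E) corresponds to $\nu=1/3$.

\begin{theorem}\label{sharp}
\leavevmode
\begin{enumerate}
\item Let $\nu\le1/3$. In $\mathcal S_\nu$, the time $\tau(0)$ is attained by $d\equiv0$ or $d\equiv1$. It can be computed with relative error $\delta$ in time polynomial in $1/\delta$ and the input length.
\item Let $\nu>1/3$. There is a system in $\mathcal S_\nu$, with $n=4$, for which no constant disturbance attains $\tau(0)$. Moreover, for some $c_\nu>0$, computing $\tau(0)$ in $\mathcal S_\nu$ with relative error $c_\nu/n^2$ is NP-hard.
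\item Let $\nu>1/3$. On $\mathcal S_\nu$, the error term of Lemma \ref{second} cannot be replaced by one of the form $m\rho^2\,o((Lt)^2)$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix.
\end{proof}

\section{Example}\label{example}
The lateral offset and heading of a vehicle moving at unit speed obey
\[
\dot\zeta_1=\sin\zeta_2,\qquad \dot\zeta_2=\upsilon(x)+d,\qquad |d|\le\bar d.
\]
Take any continuous feedback and Lebesgue sampling with $\epsilon\le2\bar d/3$. Corollary \ref{cor} applies with $L=1$ and $s=2\bar d$. Writing $\omega_\pm=\upsilon(x)\pm\bar d$, we obtain
\[
\Psi(x,t)=\max_\pm\Big[\omega_\pm^2t^2+\Big(\frac{\cos x_2-\cos(x_2+\omega_\pm t)}{\omega_\pm}\Big)^2\Big]-\epsilon^2
\]
for all $x\in\real^2$ and $t\le\tau(x)$. The quotient is read as $t\sin x_2$ if $\omega_\pm=0$. The first zero of this expression is the worst-case inter-sampling time over all measurable disturbances.

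For a comparison with \cite{source}, let $\upsilon(0)=0$, $\bar d=0.5$, $\epsilon=0.1$ and $x=0$. The bracket lies between $\bar d^2t^2$ and $\bar d^2t^2(1+t^2/4)$, so $0.199<\tau(0)\le0.2$. On the other hand, \eqref{affine} at $y=(0,\sqrt q)$ gives $A(q-\epsilon^2)+B\ge2\bar d\sqrt q$ for $q\in[0,\epsilon^2]$. On this interval, an affine majorant of the concave right-hand side dominates one of its tangents $\bar d(q+q_0)/\sqrt{q_0}$. Every scalar affine bound therefore reaches zero by the time
\[
\max_{q_0>0}\frac{\sqrt{q_0}}{\bar d}\ln\Big(1+\frac{\epsilon^2}{q_0}\Big)<0.81\,\frac\epsilon{\bar d}=0.162,
\]
even if its coefficients are tuned for this one state.

\section{Conclusions}
We have extended the bound underlying region-based STC from a cone to all states. For Lipschitz systems that are affine in a polytopic disturbance, with strongly convex triggering functions and under the edge condition, the new bound gives the isochronous manifolds themselves. The constant in the condition is optimal for additive disturbances. We do not claim optimality of the term that accounts for state-dependent edges. The cost of evaluation is proportional to the number of vertices, which is large for boxes with many channels. Reducing this cost and treating vanishing edge fields remain open.

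\appendix
\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{angle}]
We enclose $z(t)$ in a moving ball, in the manner of ellipsoidal calculus \cite{kurzhanski}. As long as $k:=\exp(t)-1<\sqrt8$, define
\[
\lambda=\frac{3k}{1+k},\qquad r=\frac{4k}{8-k^2},\qquad R=\lambda r,\qquad C=\lambda+R.
\]
For $t>0$ we have $\dot k=1+k$ and $\dot\lambda=3-\lambda=\lambda/k$. A direct computation gives
\[
\dot r+\frac rk-(1+r+r^2)=\frac{k^3(8-k)}{(8-k^2)^2}\ge0.
\]
Hence $\dot R\ge\lambda(1+r+r^2)=\lambda+CR/\lambda$.

Let $D=|z-Ce|-R$, so that $D(0)=0$. Where $D>0$, let $u$ be the unit vector along $z-Ce$ and put $c=u\cdot e$. Then
\[
|z|\le D+|Ce+Ru|=D+\sqrt{\lambda^2+2CR(1+c)}\le D+\lambda+\frac{CR}\lambda(1+c).
\]
Since $3-\dot C=\lambda-\dot R$, almost everywhere on $\{D>0\}$ we get
\[
\dot D\le(3-\dot C)c+|z|-\dot R\le D+(1+c)\Big(\lambda+\frac{CR}\lambda-\dot R\Big)\le D.
\]
Gr\"onwall's inequality gives $D\le0$. In particular $2\ge|z|\ge C-R=\lambda$. As $\lambda>2$ for $2<k<\sqrt8$, it follows that $T\le\ln3$.

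Now evaluate everything at $t=T$, where $0<k\le2$. From $|Ce-p|\le1+R$,
\begin{equation}\label{pe}
p\cdot e\ge\frac{C^2-R^2-2R}{2C}=\frac{k(16+16k-3k^2)}{2(1+k)(8+4k-k^2)}.
\end{equation}
Regard $\sin t$ as a function of $a=1-\exp(-t)=k/(1+k)$. Its first three derivatives at $a=0$ equal $1$, and its fourth derivative is $-10\exp(4t)\sin t\le0$. Thus
\begin{equation}\label{sine}
\sin T\le a+\frac{a^2}2+\frac{a^3}6=\frac{k(6+15k+10k^2)}{6(1+k)^3}.
\end{equation}
The right-hand side of \eqref{pe} exceeds that of \eqref{sine} by
\[
\frac{k^3(1+5k+k^2)}{6(1+k)^3(8+4k-k^2)}>0.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{vertex}]
\emph{Step 1: one edge.} Let $0\le t_0<T\le t_e$ with $T$ finite, and put $\vartheta=T-t_0$. Consider two signals that agree on $[0,t_0]$ and then equal the adjacent vertices $v$ and $v'$. Their trajectories $y$ and $y'$ stay in $\Omega$ until $T$. Let $g,s,\Lambda$ belong to this edge, and set
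\[
z(t)=y(t_0+t)-y'(t_0+t),\qquad g_0=g(y(t_0)),\qquad e=g_0/|g_0|.
\]
Then $|z|\le2\rho$. From $\dot z=h(y,v)-h(y',v)+g(y')$ we get $|\dot z-g_0|\le L|z|+\Lambda Vt$.

We claim that $|z(t)|\ge st/3$ on $[0,\vartheta]$. This holds near $0$, since $z(t)/t\to g_0$. On any interval $[0,t_1]$, $t_1>0$, on which it holds, \eqref{edge} gives
\begin{equation}\label{zdot}
|\dot z-g_0|\le(L+3\Lambda V/s)|z|\le\frac{s}{3\rho}|z|.
\end{equation}
The last term is at most $2s/3$, and strictly less near $0$. Hence $e\cdot z(t_1)>st_1/3$, and the claim follows by continuation. So \eqref{zdot} holds on $[0,\vartheta]$.

Let $\ell=|g_0|/(3\rho)\ge L$. By \eqref{zdot}, the function $t\mapsto z(t/\ell)/\rho$ satisfies the hypotheses of Lemma \ref{angle} on $[0,\ell\vartheta]$. Thus $L\vartheta\le\ell\vartheta\le\ln3<\pi/2$. Taking $t_0=0$ proves $Lt_e\le\ln3$.

Suppose in addition that $\varphi(y'(T))\le\varphi(y(T))$. By \eqref{sc}, $\nabla\varphi(y(T))\cdot z(\vartheta)\ge\frac m2|z(\vartheta)|^2>0$. Let $p$ be the unit vector along $\nabla\varphi(y(T))$. Since $|\nabla\varphi(y(T))|\le m\rho$, we have $p\cdot z(\vartheta)\ge|z(\vartheta)|^2/(2\rho)$, that is, $|z(\vartheta)/\rho-p|\le1$. Lemma \ref{angle} now gives
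\begin{equation}\label{cone}
h(y(t_0),v)-h(y(t_0),v')\in\mathcal K:=\{q:\ p\cdot q>|q|\sin(L\vartheta)\}.
\end{equation}
The set $\mathcal K$ is the open convex cone of nonzero vectors whose angle with $p$ is less than $\pi/2-L\vartheta$.

\emph{Step 2: no last switch.} Fix $T\in(0,t_e]$ and an integer $J\ge1$. Consider the piecewise-constant, vertex-valued signals on $[0,T]$ with at most $J$ pieces. Their durations range over finitely many compact simplices, so one of them maximizes $\varphi(y_d(T))$. Let $y$ be its trajectory. Suppose that this signal is not constant, and that its last switch is from $\bar v$ to $v\ne\bar v$, at $t_0\in(0,T)$.

Replacing $v$ on $(t_0,T]$ by an adjacent vertex $v'$ does not increase the number of pieces. Hence \eqref{cone} holds for all such $v'$, with the same cone $\mathcal K$. The edges at a vertex generate the tangent cone of a polytope, so $v-\bar v$ is a nontrivial nonnegative combination of the vectors $v-v'$. Because $h(y,\cdot)$ is affine,
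\[
q:=h(y(t_0),v)-h(y(t_0),\bar v)\in\mathcal K.
\]
Move the switch to $t_0-\eta$, and call the new trajectory $y+\delta$. Then $\delta(t_0)=\eta q+o(\eta)\in\mathcal K$ for small $\eta>0$. On $[t_0,T]$ both signals equal $v$, so $|\dot\delta|\le L|\delta|$. Thus $\delta$ does not vanish, and $\delta/|\delta|$ moves on the unit sphere with speed at most $L$. It follows that $p\cdot\delta(T)>0$. By convexity, $\varphi(y(T)+\delta(T))>\varphi(y(T))$, which contradicts maximality. The maximizer is therefore constant.

\emph{Step 3: measurable signals.} Piecewise-constant vertex-valued signals are weak-$*$ dense among $P$-valued signals: on each cell of a fine partition, write the mean of the signal as a convex combination of vertices and divide the cell accordingly. Since $h$ is affine in $v$ and Lipschitz in $y$, Gr\"onwall's inequality turns weak-$*$ convergence of the signals into uniform convergence of the trajectories. As $J$ was arbitrary, the lemma follows.
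\end{proof}

\begin{proof}[Proof of Lemma \ref{second}]
Fix $t\in(0,t_e]$ and a signal $d$. Let $a(r)=h(0,d(r))$, and let $\bar a$ be its mean on $[0,t]$. For $v\in P$, put $z_v=y_v-y_d$ and $I_v=\int_0^t|h(0,v)-a(r)|\,dr$. By (Q),
\[
\big|\dot z_v-(h(0,v)-a)\big|\le L|z_v|+\chi|h(0,v)-a|.
\]
Gr\"onwall's inequality gives $|z_v(r)|\le(1+\chi)I_v\exp(Lr)$. Integrating the last display then gives
\[
|z_v(t)-t(h(0,v)-\bar a)|\le\beta I_v,\qquad\beta=\beta(t).
\]

Choose the constant at random, as $v=d(S)$ with $S$ uniform on $[0,t]$. The vector $Y=t(a(S)-\bar a)$ has mean zero; let $b=(\Ex|Y|^2)^{1/2}$. If $S'$ is an independent copy of $S$, then $\Ex I_v^2\le t^2\,\Ex|a(S)-a(S')|^2=2b^2$. Therefore $\Ex|z_v(t)-Y|^2\le2\beta^2b^2$, and so $|\Ex z_v(t)|\le\sqrt2\beta b$.

If $\beta^2\le1/8$, we also get $\Ex|z_v(t)|^2\ge b^2/4$. Applying \eqref{sc} at $y_d(t)\in\Omega$,
\[
\Ex\varphi(y_v(t))-\varphi(y_d(t))\ge-\sqrt2\,m\rho\beta b+\frac{mb^2}8\ge-4m\rho^2\beta^2.
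\]
If $\beta^2>1/8$, then for every $v$,
\[
\varphi(y_v(t))-\varphi(y_d(t))\ge-m\rho|z_v(t)|+\frac m2|z_v(t)|^2\ge-\frac{m\rho^2}2\ge-4m\rho^2\beta^2.
\]
Taking the supremum over $d$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
\emph{Existence.} Choose $\rho>0$ such that $\phi_x(y)\le\phi_x(0)/2$ for $|y|\le\rho$. Take $\varphi(y)=\frac12|\phi_x(0)|(|y|^2/\rho^2-1)$, $h(y,v)=v$, and a cube $P\supseteq f_x(\Omega,\Delta)$ of side $s>0$. This is a comparison model, and it satisfies (E) with $\Lambda=0$ and $L=s/(3\rho)$.

\emph{From the model to the system.} Consider any comparison model. By Filippov's selection lemma \cite{filippov}, a solution of $\dot y\in h(y,P)$, with $h$ continuous and $P$ compact, equals $y_d$ for some signal $d$. So each solution of \eqref{di} coincides with some $y_d$ until it first reaches the boundary of $\Omega$, which cannot happen before $t_e$. Hence
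\begin{equation}\label{transfer}
\Psi(x,t)\le\bar\psi(t)\ \text{ on }[0,t_e],\qquad t_e\le\tau(x).
\end{equation}
For a faithful model, every $y_d$ solves \eqref{di} on $[0,t_e]$, and both relations in \eqref{transfer} are equalities.

\emph{Item 1.} The function $\psi_x$ is continuous and negative at $0$. It has a zero: under (E) by Lemma \ref{vertex}, and otherwise because $\varphi$ is bounded below and $\beta(t)\to\infty$. By Lemmas \ref{vertex} and \ref{second}, $\bar\psi\le\psi_x$ on $[0,t_e]$. Thus $0<\td(x)\le t_e\le\tau(x)$, and $\Psi\le\mu$ on $[0,\td(x)]$. For $t\in(\td(x),\tau(x)]$ we have $\Psi(x,t)\le0<\mu(x,t)$; at $t=\tau(x)$ this uses the continuity of each solution. Finally, $\mu(x,t)$ has the sign of $t-\td(x)$. This proves \eqref{ra}, \eqref{rb} and \eqref{rd} for $w=1$. Equations \eqref{hom} and \eqref{mu} extend them to all $w>0$ and give \eqref{rc}.

\emph{Item 2.} By Lemma \ref{vertex} and the equalities in \eqref{transfer}, $\psi_x=\Psi(x,\cdot)$ on $[0,\tau(x)]$. This gives \eqref{exact}. The statement on manifolds follows from \eqref{hom}.

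\emph{Item 3.} If (E) also holds, item 2 applies. Otherwise, the first estimate follows from \eqref{psi} and $\max_v\varphi(y_v(t))\le\Psi(x,t)$. For the second, we show that, in any comparison model,
\begin{equation}\label{growth}
t\mapsto t^{-1/7}|y_v(t)|\quad\text{is nondecreasing for }0<Lt\le\ln3.
\end{equation}
The velocity $q=\dot y_v$ is Lipschitz, and $|\dot q|\le L|q|$ almost everywhere. So either $q\equiv0$, or $q$ never vanishes. In the latter case, for $r\le t$, the angle between $q(r)$ and $q(t)$ is at most $\ln3$, and $|q(r)|\le3|q(t)|$. Consequently
\[
y_v(t)\cdot q(t)\ge\cos(\ln3)\,|q(t)|\int_0^t|q(r)|\,dr\ge\frac{\cos(\ln3)}{3t}|y_v(t)|^2\ge\frac{|y_v(t)|^2}{7t},
\]
which proves \eqref{growth}.

Now let $m=2$ and $\rho=\epsilon$, and omit the argument $x$. If $L\tau>\ln3$, then $\beta(\tau)>2$ and there is nothing to prove. Otherwise, $\psi_x(\td)=0$, \eqref{growth} and $|y_v(\tau)|\le\epsilon$ give
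\[
0\le1-8\beta(\td)^2=\max_v|y_v(\td)|^2/\epsilon^2\le(\td/\tau)^{2/7}.
\]
By Bernoulli's inequality, $\td/\tau\ge1-28\beta(\td)^2\ge1-28\beta(\tau)^2$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{box}]
Use the faithful model, and assume that some $\bar d_i$ is positive, as the claim is otherwise trivial. Steps 2 and 3 of the proof of Lemma \ref{vertex} need only the following for each edge: if $\varphi(y'(T))\le\varphi(y(T))$, then $p$ is defined, $L\vartheta<\pi/2$, and \eqref{cone} holds. Step 1 proves this when $2\bar d_i\ge3L\epsilon$.

Consider a shorter edge, along coordinate $i$. By hypothesis, $\dot y_i$ has constant sign and $|\dot y_i|\ge L\epsilon$. Hence $L\epsilon T\le|y_i(T)|\le|y(T)|\le\epsilon$. So $LT\le1$, and $p=y(T)/|y(T)|$ satisfies $|p\cdot e|\ge LT$. From $|\dot z-g_0|\le L|z|$ we get
\[
|z(\vartheta)-\vartheta g_0|\le|g_0|\,\frac{\exp(L\vartheta)-1-L\vartheta}L<|g_0|L\vartheta^2.
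\]
Convexity gives $p\cdot z(\vartheta)\ge0$, and so $p\cdot e>-L\vartheta\ge-LT$. Therefore $p\cdot e\ge LT>\sin(L\vartheta)$, which is \eqref{cone}. The equalities in \eqref{transfer} finish the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{euler}]
By (E), $2V_0\ge s\ge3L\epsilon$. Speeds in $\Omega$ are thus at most $V_0+L\epsilon\le5V_0/3$. The vertex trajectory with initial speed $V_0$ advances in its initial direction at a rate of at least $V_0/3$. Hence $\tau:=\tau(x)\le3\epsilon/V_0\le6KH$. Also $L\tau\le\ln3$, by Lemma \ref{vertex}.

Until the iteration stops, $f_x$ is evaluated only in $\Omega$. The local truncation error is at most $5LV_0H^2/6$. For every computed iterate with $jH\le\tau$ we have $(1+LH)^j\le3$, and therefore
\[
|\hat y_v^{\,j}-y_v(jH)|\le\frac{5LV_0H^2}6\cdot\frac{2}{LH}+6K\cdot3\cdot\frac\epsilon{18K^2}\le\frac{3\epsilon}K.
\]
By \eqref{exact}, some vertex has $|y_v(\tau)|=\epsilon$. At the last grid time not exceeding $\tau$, this vertex has $|y_v|\ge(1-\frac5{3K})\epsilon$. The iteration has therefore stopped by that time. When it stops, some vertex has $|y_v(jH)|\ge(1-8/K)\epsilon$. By \eqref{growth}, $jH/\tau\ge(1-8/K)^7\ge1-56/K$.
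\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Item 1 follows from \eqref{exact} and Proposition \ref{euler}. One takes $H$ to be a power of two, compares squared norms, and rounds to polynomially many bits.

\emph{Construction.} Let $\nu>1/3$. Fix rationals $\kappa\in(0,1/10]$ with $1/3+5\kappa\le\nu$, and $T\in(0,\kappa^2]$. Take a Boolean formula in conjunctive normal form with $N\ge1$ variables, and put
\[
\gamma=\tfrac13+\kappa,\qquad\eta=\frac{\kappa T}4,\qquad W_j=\Big[\frac{2\eta(j-1)}N,\frac{2\eta j}N\Big],\qquad Z=\frac{\kappa\eta^2}{2N^2}.
\]
Let $\omega_j(t)=\frac12\dist(t,\real\setminus W_j)$, so that $\kappa\int\omega_j=Z$. Let $\sat(b,\omega)$ be the projection of $b$ onto $[-\omega,\omega]$. Define
\[
D(t,b)=\dist\big(b,[\min\{\eta,t-\eta\},\eta]\big),\qquad
C(z)=\min_{\text{clauses}}\ \max_{\text{literals}}(\pm z_j)_+,
\]
where the sign is that of the literal. If the formula is unsatisfiable, then $C\equiv0$. The state is $(a,b,c,z)\in\real^3\times\real^N$, and after sampling $x=0$ it obeys
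\begin{align*}
\dot a&=\frac1T+\frac\eta3-\gamma D(\kappa c,b)+\kappa C(z)-\frac T3d,&\dot b&=d,\\
\dot z_j&=\kappa\sat\big(b-\kappa c/2,\ \omega_j(\kappa c)\big),&\dot c&=1/\kappa.
\end{align*}
The threshold is given by $\epsilon^2=1+\eta^2+T^2/\kappa^2+NZ^2$.

On each strip $\kappa c\in W_j$, only the $j$-th component of $\dot z$ can be nonzero, and outside the strips all vanish. So $f_0$ is Lipschitz with constant at most $\gamma(1+\kappa)+\kappa+\kappa(1+\kappa)\le L:=1/3+4\kappa$. Since $\epsilon\le1+\kappa^2$ and $|g|\ge1$, the system is in $\mathcal S_\nu$. Along every trajectory $y$ on $[0,T]$,
\[
\kappa c=t,\qquad0\le b\le t,\qquad\dot a>0,\qquad|z_j|\le Z,\qquad|\dot y|\le2/T.
\]

\emph{An upper bound for unsatisfiable formulas.} Let $C\equiv0$. Put $B=b(T)-\eta$ and $X=TB/3+\gamma\int_0^TD(t,b(t))\,dt$. Then $a(T)=1-X>0$, and
\[
E:=a(T)^2+b(T)^2-1-\eta^2=X^2-2X+2\eta B+B^2.
\]
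We claim that $E\le0$, with equality only if $B=0$ and $D$ vanishes along the trajectory. For $B=0$ this is clear. If $B<0$, then $D\ge|B|$ on $[2\eta,T]$, so $X\ge|B|(\kappa T-2\gamma\eta)>0$. Thus $a(T)<1$ and $b(T)<\eta$, and $E<0$. If $B>0$, then $b(t)\ge\eta+B-(T-t)$ gives $\int D\ge B^2/2$. Hence $1>X\ge X_0:=B(T/3+\gamma B/2)$. Using $X_0\le BT$ and $B\le T$,
\[
E\le X_0^2-2X_0+2\eta B+B^2\le B\Big(T^3-\frac{2T}3+(1-\gamma)T+2\eta\Big)=B\Big(T^3-\frac{\kappa T}2\Big)<0.
\]
This proves the claim. Since $a$ and $b$ are nonnegative and nondecreasing,
\begin{equation}\label{unsat}
|y(t)|^2\le\epsilon^2+E-(T^2-t^2)/\kappa^2\qquad\forall t\in[0,T].
\end{equation}
In particular, $\tau(0)\ge T$.

\emph{Signals that encode assignments.} Given a truth assignment, let $d$ equal $1$ on the first half of $W_j$ and $0$ on the second half if variable $j$ is true, and the reverse if it is false. Let $d=0$ after time $2\eta$. Then $b-t/2=\pm\omega_j$ on $W_j$, and $D$ vanishes along the trajectory. For $t\ge2\eta$ we have $b=\eta$ and $z_j=\pm Z$, with the signs of the assignment.

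If the formula is unsatisfiable, such a signal gives $|y(T)|=\epsilon$, so $\tau(0)=T$. If the assignment satisfies the formula, then $C(z)=Z$ on $[2\eta,T]$. In that case $a(T)\ge1+\kappa ZT/2$ and $|y(T)|^2\ge\epsilon^2+\kappa ZT$. As $|y|^2$ is $(8/T)$-Lipschitz on $[0,T]$,
\[
\tau(0)\le T(1-\kappa ZT/8).
\]
With $T=\kappa^2$, the relative gap is a positive constant divided by $N^2$, and $n=N+3$. The system is constructed in polynomial time. NP-hardness follows from that of satisfiability \cite{cook}.

\emph{Constant signals.} Take the unsatisfiable formula that consists of one variable and its negation, so that $n=4$. Every constant signal $v\in[0,1]$ has $E(v)<0$, because $B=0$ would mean $b(t)=\eta t/T$ and hence $D>0$ on $[2\eta,T)$. By \eqref{unsat}, no constant signal attains $\tau(0)=T$. This completes item 2.

Finally, fix $\kappa$ and let $T\to0$. For a constant signal, $B/T$, $\eta/T$ and $X/T^2$ do not depend on $T$. Hence $E(v)=T^2E_0(v)+X^2$, where $X^2=O(T^4)$ and $E_0$ is continuous and independent of $T$. Moreover $E_0<0$ on $[0,1]$, since $T^2E_0\le E<0$. So there is $c_0>0$ such that $\max_v\phi_0(y_v(T))\le-c_0T^2$ for all small $T$, whereas $\Psi(0,T)=0$. As $L$ and $m$ are fixed and $\rho=\epsilon\to1$, item 3 follows.
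\end{proof}

\end{document}
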